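# Constant-Rate REINFORCE Makes Feedforward Networks of Stochastic Units Deterministic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams (1992) proved that the average REINFORCE update follows the gradient of expected reinforcement, and he left the limiting behavior as a conjecture. This article determines that behavior for feedforward networks of Bernoulli-logistic units facing finite associative tasks, at every constant learning rate. We assume a separation condition on the input vectors of each unit, which holds in every architecture with bipolar signals, and a baseline that the reinforcement can always exceed. If the task has no ties, the network converges with probability 1 to a deterministic input-output map. Each unit initiates a departure from this map on order log *t* of the first *t* trials, and almost all of these departures lower expected reinforcement. For noisy tasks with arbitrary ties, including those created by hidden units, the network takes its most probable decisions on all but $t^{o(1)}$ of the first $t$ trials. Examples show that the limit need not be a local maximum and that both results fail for episodic REINFORCE.

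**Keywords.** Reinforcement learning, connectionist networks, policy gradient, almost sure convergence

## 1. Introduction

The main theorem of Williams (1992) states that a REINFORCE algorithm with learning rate $\alpha$ satisfies
$$E\{\Delta W\mid W\}=\alpha\nabla_W E\{r\mid W\}.$$
This describes the mean of one step. For the long run, Williams conjectured (Section 8.1) that the algorithm converges either to a local maximum or, with some probability, to another point at which the network's behavior has zero variance.

General stochastic gradient theory does not settle this question. With decreasing rates it shows that the gradient vanishes (Bertsekas & Tsitsiklis, 2000) and that, for analytic objectives, the weights converge if they stay bounded (Dereich & Kassing, 2021). But the rate in Williams's algorithms is typically constant, and the weights can be unbounded, as Phansalkar and Thathachar (1995) observed in their small-rate analysis.

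For a constant rate, Mei et al. (2023, 2024) proved that a single softmax unit converges to its best action. Robertson et al. (2025) extended this to tabular policies in finite-horizon Markov decision processes. Liu et al. (2026) allow bounded predictable shifts of a bandit's rewards, and Lin et al. (2025) treat a bandit with linear features under conditions linking the features to the rewards. For teams of unconnected units, Li, Lai and Wang (2026) bound the average squared gradient, exhibit suboptimal traps, and prove convergence for special reward tables.

None of these results covers connected units with ordinary weights. In such a network a unit uses one weight vector for many input vectors, which may be linearly dependent and may call for conflicting outputs. The distribution of these vectors also changes as other units learn.

Here we prove almost sure limit theorems for such networks, with no restriction on depth, learning rate or initial weights. The network need not be able to represent the optimal map. To our knowledge these are the first theorems of this kind. They show that the zero-variance outcome in Williams's conjecture has probability 1. They do not assert global optimality, which holds in the tabular single-agent setting but is false here.

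## 2. Networks of Bernoulli-logistic units

On each trial the environment independently draws an input $z$ from a finite set $Z$, with probabilities $P(z)>0$. Units $1,\dots,n$ then act in order. Unit $i$ receives a vector
$$x^i=x^i(z,y_1,\dots,y_{i-1}),$$
whose first coordinate is the bias input 1. It produces $y_i=1$ with probability $p_i=\sigma(w^i\cdot x^i)$, where $\sigma(s)=1/(1+e^{-s})$, and $y_i=0$ otherwise.

We write $W$ for the concatenation of the $w^i$. We regard $x^i$ as a vector in the same space, equal to zero outside the block of unit $i$. Let $X$ be the finite set of all possible such vectors.

**Separation condition.** If $x$ and $x'$ are vectors that one unit can receive under two different inputs $z\ne z'$, then $x=x'$ or $|x\cdot x'|<|x|^2$.

By the Cauchy–Schwarz inequality and the presence of the bias, this holds in each of the following cases.

1. The architecture is arbitrary, the external inputs are $\pm1$, and units transmit $2y_i-1$.
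2. Units transmit $y_i$, every unit receives the whole external input, and the input patterns have equal length.
3. The task is nonassociative, meaning that $|Z|=1$. The architecture and coding are then arbitrary.

## 3. Expected reinforcement and deterministic behavior

The reinforcement $r$ is bounded and has a fixed distribution given $(z,y)$, with mean $Q(z,y)$. A *map* is a function $\pi:Z\to\{0,1\}^n$. Its value is
$$F(\pi)=\sum_zP(z)Q(z,\pi(z)).$$
The task has *no ties* if distinct maps have distinct values. This excludes only finitely many hyperplanes of tables $Q$. In this case $\gamma>0$ denotes the smallest difference between the values of two maps.

The *decisions* of $\pi$ are the vectors
$$a=(2\pi_i(z)-1)\,x^i(z,\pi_1(z),\dots,\pi_{i-1}(z)).$$
Let $Z_a$ be the set of inputs that give rise to $a$. The *margin* of $a$ is $m_a=W\cdot a$. A unit facing this decision follows it with probability $\sigma(m_a)$.

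The *depth* $\mu_\pi(W)$ is the least margin of a decision of $\pi$. We call $\pi$ *realizable* if $\mu_\pi(W)>0$ for some $W$. Separation provides a constant $c_1>0$ such that distinct decisions of a realizable map satisfy
$$|a|^2-a\cdot a'\ge c_1.\tag{1}$$

The *greedy map* at $W$ sets $y_i=1$ exactly when $w^i\cdot x^i\ge0$. It is realizable, as a small increase in the biases shows. Its depth is
$$\mu(W)=\max_\pi\mu_\pi(W)\ge0.$$
A trial is *exploratory* if its output differs from that of the current greedy map.

Finally, consider reversing a decision $a$ of unit $i$. On inputs in $Z_a$, the earlier units follow $\pi$, unit $i$ does the opposite of $\pi$, and the later units respond stochastically using $W$. On other inputs all units follow $\pi$. The *cost* $D_a(W)$ is $F(\pi)$ minus the expected reinforcement of this behavior.

## 4. Limiting behavior of REINFORCE algorithms

We study the rule
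$$\Delta w^i=\alpha(r-b)(y_i-p_i)x^i,\tag{2}$$
where $\alpha>0$ is constant. The baseline $b$ is bounded and may depend on earlier trials and on the current input $z$.

**Baseline condition.** For some $c_0>0$, we have $Pr\{r-b\ge c_0\mid\text{past},z,y\}\ge c_0$.

This holds when $b=0$ and $r$ is nonnegative with positive means, so it covers the associative reward-inaction algorithm. For $r\in\{0,1\}$ with positive success probabilities, it also covers reinforcement comparison with the baseline capped below 1. Both conditions are assumed from now on.

We write $u_t\asymp v_t$ if $u_t/v_t$ eventually lies between two positive constants, which may be random.

**Theorem 1.** Suppose the task has no ties. For every $\alpha>0$ and all initial weights, with probability 1 there is a map $\pi^*$ with the following properties.

(a) $\mu_{\pi^*}(W_t)\asymp\log t$. In particular, $Pr\{y=\pi^*(z)\mid W_t\}\to1$ and $E\{r\mid W_t\}\to F(\pi^*)$.

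(b) For each unit, the number of the first $t$ trials on which it is the first unit to depart from $\pi^*$ is $\asymp\log t$.

(c) On all but $o(\log t)$ of these trials, the decision reversed has cost at least $\gamma/2$ at the current weights.

Parts (b) and (c) give the sense in which the limit is locally optimal: every unit keeps testing alternatives, and almost all those it tests are worse. For a nonassociative team of unconnected units, each cost converges to the loss from changing one output. The limit is then a strict local maximum.

The proof, given in Appendix A, considers weights at which some map has large depth. If the decisions of nearly least margin are all costly to reverse, the depth grows, despite the interference between input vectors. Otherwise one of these decisions is reversed, with probability bounded below independently of the depth, and the network arrives at a better map. During the reversal the later units face a smaller problem of the same kind, which permits induction on the number of units.

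Several ingredients are borrowed. Lemma 1 adapts the perceptron argument of Novikoff (1962), with a comparison vector of logarithmic length as in Ji and Telgarsky (2018). Lemma 2 uses fluid limits (Dai, 1995), and its treatment of interference is suggested by the perceptron cycling theorem (Block & Levin, 1970). Lemma 3 uses the noisy-threshold description of a unit given by Williams (1992, Section 2). Logarithmic growth of margins is familiar from separable logistic regression (Soudry et al., 2018).

## 5. Networks with hidden units

If reinforcement depends only on designated output units, ties are unavoidable. Convergence to one map can then fail. For example, if $Q$ is constant, the weight of a unit having only a bias is a nonconvergent martingale with bounded increments, so it changes sign infinitely often. Exploration nevertheless dies out.

**Theorem 2.** Suppose that $r$ has positive variance given each $(z,y)$. Ties are allowed. For every $\alpha>0$ and all initial weights, with probability 1 at most $t^{o(1)}$ of the first $t$ trials are exploratory.

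For example, this applies to the reward-inaction rule in every multilayer network with biases and bipolar signals, for every task with success probabilities strictly between 0 and 1. The proof is in Appendix A.

## 6. Algorithm performance and other issues

### 6.1. Limits that are not local maxima

Part (c) of Theorem 1 cannot be extended to all decisions. The other points allowed for in Williams's conjecture do occur.

**Proposition 1.** There is a one-unit task without ties in which, for every $\alpha>0$ and suitable initial weights, the firing probabilities converge with positive probability to a point that is not a local maximum of expected reinforcement.

### 6.2. Episodic algorithms

Williams's gradient identity extends to episodes in which a weight is used several times. The present theorems do not.

**Proposition 2.** There is a two-step episodic task, with noisy reinforcement and no ties, for which episodic REINFORCE with $b=0$ and any sufficiently small constant rate has an expected number of exploratory episodes that grows linearly.

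Both propositions are proved in Appendix B.

### 6.3. Remaining restrictions

We do not know whether the separation and baseline conditions can be removed. In particular, we do not cover all associative multilayer networks with 0/1 signals, or uncapped reinforcement comparison. With ties, we do not prove that expected reinforcement converges.

## 7. Conclusion

For the feedforward networks considered here, constant-rate REINFORCE drives the frequency of exploration to zero. Without ties, it settles on one deterministic map and explores only logarithmically often. This holds at every learning rate, whether or not the network can represent the best map.

## Appendix A

The induction requires a slightly larger class of processes. A *run* consists of weights $W_t$ adapted to a filtration $\mathcal F_t$, with the following properties. Given $\mathcal F_t$, the pair $(z,y)$ is generated as in Section 2, together with a number $\hat r$ satisfying
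$$|\hat r|\le R,\qquad E\{\hat r\mid\mathcal F_t,z,y\}=Q(z,y)-b_t(z),\qquad Pr\{\hat r\ge c_0\mid\mathcal F_t,z,y\}\ge c_0,$$
where $b_t(z)$ is $\mathcal F_t$-measurable for each $z$. The weights change by
$$W_{t+1}-W_t=\sum_i\alpha\hat r(y_i-p_i)x^i+\zeta_t.$$
The perturbations $\zeta_t$ are $\mathcal F_{t+1}$-measurable, and $\sum_t|\zeta_t|\le\beta$. We call the $n$ summands the *terms* of the trial.

Rule (2) gives a run with $\beta=0$. A run restarted at a stopping time is conditionally a run. A stopped run can be continued artificially, without perturbations, by reusing the last conditional law of $\hat r$.

Unless stated otherwise, constants may depend on the network, the task, $\alpha,R,c_0,\beta$, and the parameters of the statement being proved. They do not depend on the run or its initial weights.

### A.1. Preliminary results

Let $N_t$ count the exploratory trials before $t$, and put
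$$U_t=\sum_{s<t}e^{-\mu(W_s)},\qquad S_t=N_t+U_t.$$

**Fact 1.** A trial is exploratory with conditional probability between $ce^{-\mu}$ and $ne^{-\mu}$. For $s\le t$,
$$|W_t-W_s|\le C(S_t-S_s)+\beta.$$
Moreover, $\liminf S_t/\log t>0$, and $U_t\to\infty$ almost surely.

*Proof.* Given $z$, the probability of the greedy output is a product of $n$ factors $\sigma(m_a)$. This gives the first claim. On a nonexploratory trial each $|y_i-p_i|$ is at most $e^{-\mu}$, which gives the second. It follows that
$$S_t\ge t\exp[-C(1+|W_0|+S_t)],$$
which gives the third. Finally, if $U_t$ is bounded, then so is $N_t$ by the conditional Borel–Cantelli lemma. This contradicts $S_t\to\infty$. ∎

**Fact 2.** Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $|\xi_t|\le C$ and $E\{|\xi_t|\mid\mathcal F_t\}\le Ce^{-\mu(W_t)}$. For each $\varepsilon>0$ there is $B$ such that, with probability at least $1-\varepsilon$,
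$$\Big|\sum_{s<t}\big(\xi_s-E\{\xi_s\mid\mathcal F_s\}\big)\Big|\le\varepsilon U_t+B\quad\text{for all }t.$$
In particular, this sum is almost surely $o(U_t)$.

*Proof.* The sum $M_t$ has bounded increments, with conditional variances $O(e^{-\mu(W_t)})$. Hence $\exp(\pm\lambda M_t-C'\lambda^2U_t)$ is a supermartingale for $0<\lambda\le1$. Take $\lambda\le\varepsilon/C'$ and apply the maximal inequality. ∎

Fix a realizable map $\pi$. A term is *regular* if all earlier units followed $\pi$ on that trial, and *irregular* otherwise. A regular term is a multiple of a decision $a$. Let $\xi_a$ be its coefficient, with $\xi_a=0$ if the trial has no regular term for $a$.

**Fact 3.** If $\mu_\pi(W_t)>0$, then $E\{|\xi_a|\mid\mathcal F_t\}\le Ce^{-m_a}$ and
$$E\{\xi_a\mid\mathcal F_t\}=\alpha e^{-m_a}\big(D_a(W_t)+O(e^{-\mu})\big).$$

*Proof.* The coefficient is $\alpha\hat r\sigma(-m_a)$ if the unit follows $a$, and $-\alpha\hat r\sigma(m_a)$ if it does not. This gives the first bound.

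Let $q_z$ be the probability that the earlier units follow $\pi$ on $z$. Given that they do, let $Q_z^+$ and $Q_z^-$ be the means of $Q(z,y)$ when this unit follows and departs, respectively. The baseline cancels, leaving
$$E\{\xi_a\mid\mathcal F_t\}=\alpha\sigma(m_a)\sigma(-m_a)\sum_{z\in Z_a}P(z)q_z(Q_z^+-Q_z^-).$$
Now use $q_z=1-O(e^{-\mu})$ and $Q_z^+=Q(z,\pi(z))+O(e^{-\mu})$. ∎

**Fact 4.** If $\mu(W_0)\ge L$ and $L$ is large, then with probability at least $1-Ce^{-L/2}$ the next $\lceil e^{L/2}\rceil$ trials are nonexploratory and increase $S$ by at most 1.

*Proof.* While $S\le1$, the depth is at least $L-C$. Each trial then explores with probability at most $ne^{C-L}$, and otherwise adds at most $e^{C-L}$ to $S$. Sum these bounds. ∎

A *rehearsal* of $\pi$ is a trial on which $z\in Z_a$ for a decision $a$ of least margin, $y=\pi(z)$, and $\hat r\ge c_0$.

**Lemma 1.** Fix a realizable $\pi$ and a number $K$, and suppose $\mu_\pi(W_0)\ge-K$. For large $\ell$, any $\ell$ consecutive rehearsals keep the weights within $O(\log\ell)$ of $W_0$. Moreover, $\mu_\pi(W_k)\ge\frac12\log\ell$ for some $k\in[\ell/2,\ell]$.

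*Proof.* Fix $u$ with $u\cdot a\ge1$ for all decisions of $\pi$. Put
$$C_1=\tfrac12\alpha R\max_{x\in X}|x|^2,\qquad \bar W=W_0+(K+C_1+\log\ell)u.$$
Apart from its perturbation, a rehearsal adds $v=\alpha\hat r\sum\sigma(-m_a)a$, where the sum is over $n$ orthogonal decisions. Therefore
$$|W+v-\bar W|^2-|W-\bar W|^2\le2\alpha\hat r\sum\sigma(-m_a)(m_a-\log\ell)\le C/\ell-2\alpha c_0\sigma(-\mu_\pi).$$
The last step uses $\sigma(-m)(m-\log\ell+1)\le1/\ell$.

Let $H=\max_{k\le\ell}|W_k-\bar W|$. Summing, and including the perturbations, we get for every $k\le\ell$
$$|W_k-\bar W|^2+2\alpha c_0\sum_{j<k}\sigma(-\mu_\pi(W_j))\le O(\log^2\ell)+2\beta H.$$
Thus $H=O(\log\ell)$, and the sum is $O(\log^2\ell)$. Some summand with $j\ge\ell/2$ is therefore $O(\ell^{-1}\log^2\ell)$. ∎

### A.2. Results for tasks without ties

Say that $\pi$ is *$K$-threatened* at $W$ if some decision has $m_a\le\mu_\pi+K$ and $D_a<\gamma/2$. Since costs are bounded, we can fix $K_0$ such that, whenever $\pi$ is not $K_0$-threatened,
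$$\sum_ae^{-m_a}D_a\ge\tfrac14\gamma e^{-\mu_\pi}.\tag{3}$$

**Lemma 2.** There are constants $\kappa,B>0$, with $\kappa$ depending only on the network and $\alpha$, such that the following holds. If $\mu_\pi(W_0)\ge2B$, then with probability at least $3/4$,
$$\mu_\pi(W_t)\ge\mu_\pi(W_0)+\kappa\gamma S_t-B\tag{4}$$
up to and including the first time, if any, at which $\pi$ is $K_0$-threatened.

*Proof.* Consider the finitely many subspaces spanned by vectors of $X$ and by sums or differences of two such vectors. Let $h_0$ be the least nonzero distance from a vector of $X$ to one of these subspaces. Put $\kappa=\alpha h_0^2/(20(n+1))$.

A *block* starts with $\mu_\pi\ge\ell^2$. It ends when $S$ has grown by at least $\ell$, in which case it is *complete*, or earlier if a $K_0$-threat occurs. Measure time from its start, and put
$$\lambda_a(t)=\alpha\sum_{s<t}e^{-m_a(W_s)}D_a(W_s).$$
Let $\nu_x(t)$ sum the coefficients of those irregular terms before $t$ that have input vector $x$ and $|W_s\cdot x|\le\sqrt\ell$. The remaining irregular terms of a trial have expected length at most $Ce^{-\sqrt\ell}e^{-\mu}$.

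By Facts 1–3, with probability $1-o(1)$ as $\ell\to\infty$, we have throughout the block
$$N_t\le nU_t+o(\ell),\qquad W_t-W_0=\sum_a\lambda_a(t)a+\sum_x\nu_x(t)x+o(\ell).\tag{5}$$
The error bounds here are deterministic and uniform over runs.

We claim that, for large $\ell$, every complete block satisfying (5) raises $\mu_\pi$ by at least $4\kappa\gamma\ell$. Suppose not, and take counterexamples with $\ell\to\infty$.

Regard $\lambda_a/\ell$ and $\nu_x/\ell$ as functions of $S_t/\ell$, interpolated linearly. They are uniformly Lipschitz. Along a subsequence they converge uniformly on $[0,1]$ to functions $\bar\lambda_a$ and $\bar\nu_x$. We may also assume that
$$x\cdot W_0/\ell\to e_x\in[-\infty,\infty],\qquad (m_a(W_0)-\mu_\pi(W_0))/\ell\to g_a\in[0,\infty].$$
The rescaled changes in weights and depth then converge to
$$u=\sum_a\bar\lambda_aa+\sum_x\bar\nu_xx,\qquad \varphi=\min_a(g_a+a\cdot u).$$
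By construction, $\bar\lambda_a$ is locally constant where $g_a+a\cdot u>\varphi$, and $\bar\nu_x$ is locally constant where $e_x+x\cdot u\ne0$.

At a point of $[0,1]$, let $A'$ be the set of decisions attaining the minimum, and let $X'=\{x:e_x+x\cdot u=0\}$. A Lipschitz function has derivative zero almost everywhere on its zero set. Hence, almost everywhere,
$$a\cdot u'=\varphi'\quad(a\in A'),\qquad x\cdot u'=0\quad(x\in X').$$
Thus $u'$ is orthogonal to the span of $X'$ and the differences of members of $A'$. All $a\in A'$ have the same projection $h$ onto the orthogonal complement of this span. Consequently
$$\varphi'=h\cdot u'=|h|^2\sum_a\bar\lambda_a'.$$

We have $h\ne0$. Indeed, at the corresponding trials every spanning vector has inner product $o(\ell)$ with $W$, whereas $a\cdot W\ge\ell^2-O(\ell)$. Hence $|h|\ge h_0$.

By (3) and (5), the function $\sum_a\bar\lambda_a$ is nondecreasing and grows by at least $\alpha\gamma/(4(n+1))$. So $\varphi(1)\ge5\kappa\gamma$. This contradiction proves the claim.

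A block changes the depth by $O(\ell)$. Credit each incomplete block with a gain of $4\kappa\gamma\ell$. Do the same for fictitious blocks following a threat, or following a block that ends below depth $\ell^2$. For a fixed large $\ell$, each block then has conditional expected gain at least $3\kappa\gamma\ell$.

By Azuma's inequality there is $B'$ such that, with probability at least $3/4$, the first $j$ blocks gain at least $2\kappa\gamma\ell j-B'$ for every $j$. Each block adds at most $\ell+2$ to $S$. For large $B$, on this event no block ends below depth $\ell^2$, and (4) holds. ∎

The next two lemmas are proved together, by induction on the number of units.

**Lemma 3.** For all $K,M>0$ there are $\delta,B>0$ with the following property. Suppose that $\pi$ is $K$-threatened at $W_0$ and that $\mu_0=\mu_\pi(W_0)\ge B$. Then there is a stopping time $\tau$ such that, with probability at least $\delta$,

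- $\mu_\pi(W_t)\ge M$ for all $t\le\tau$;
- $S_\tau\le2(n+2)\mu_0/(\alpha\gamma)+B$;
- $\mu_{\pi'}(W_\tau)\ge-B$ for some realizable $\pi'$ with $F(\pi')>F(\pi)$.

**Lemma 4.** There is $\Gamma$, depending only on the network, $Z$ and $\alpha$, with the following property. For all $K,M>0$ there are $\delta,T>0$ such that, if $\pi$ is realizable and $\mu_\pi(W_0)\ge-K$, then with probability at least $\delta$ all of the following hold.

(i) $\liminf\mu_{\pi^*}(W_t)/S_t>0$ for some map $\pi^*$.

(ii) At all but at most $T$ times, some map of value at least $F(\pi)$ has depth at least $M$.

(iii) $S_t\le(\Gamma/\gamma)\max_{s\le t}\mu(W_s)+T$ for all $t$.

*Proof of Lemma 3, given Lemma 4 for fewer units.* Let $a$, belonging to unit $i$, be a decision responsible for the threat. Write $m=m_a$, and define its *lead* by
$$d=\min_{a'\ne a}m_{a'}-m.$$
An empty minimum is $+\infty$. Initially $d\ge-K$.

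Call the units after $i$ the *tail*. Call a trial a *reversal* if its first departure from $\pi$ is at $a$. On reversals the tail faces a task with input set $Z_a$ and, after the correction made in Step 3, input probabilities $P(z)/P(Z_a)$.

A tail map $\rho$ determines a full map $\pi[\rho]\ne\pi$, obtained by reversing $a$ and then following $\rho$. The tail task inherits separation and the absence of ties. If the tail is empty, it has one map, of infinite depth, and the assertions about it below are trivial.

*Step 1: a better tail map.* Unit $j$ can be simulated by setting $y_j=1$ when $w^j\cdot x^j+\eta_j>0$, where the $\eta_j$ are independent logistic variables. Each $\eta$ defines a tail map $\rho_\eta$, and
$$D_a(W_0)=F(\pi)-E_\eta F(\pi[\rho_\eta]).$$
For almost every $\eta$, the map $\rho_\eta$ is realizable, by adding $\eta$ to the biases. Its depth at $W_0$ is at least $-\max_j|\eta_j|$.

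Every $\pi[\rho_\eta]$ differs in value from $\pi$ by at least $\gamma$. Since $D_a<\gamma/2$, the probability that it is better than $\pi$ is bounded below. We can therefore choose a realizable $\rho$ with $F(\pi[\rho])\ge F(\pi)+\gamma$ and depth at least $-C$.

*Step 2: building a lead.* Fix a large $\ell$. While the weights are within $O(\ell)$ of $W_0$, the following bounds hold, with constants depending on $\ell$.

- A trial departs from $\pi$ with probability at most $C_\ell e^{-\mu_0}$.
- A trial following $\pi$ adds at most $C_\ell e^{-\mu_0}$ to $S$, and the total length of its terms obeys the same bound.
- With probability at least $c_\ell e^{-\mu_0}$, a trial is a reversal on which the tail rehearses $\rho$.

Put $\varepsilon=1/(2\ell C_\ell)$. For large $\mu_0$, with conditional probability at least $c_\ell\varepsilon/4$, the next departure occurs within $\varepsilon e^{\mu_0}$ trials and is such a rehearsal.

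Require this repeatedly, up to $\ell$ times. The intervening trials contribute a total perturbation of at most 1. By Lemma 1 we may stop, after between $\ell/2$ and $\ell$ rehearsals, with $\rho$ at positive depth and the tail weights displaced by $O(\log\ell)$.

Each rehearsal subtracts a multiple of $a$ from $W$, with coefficient at least $\alpha c_0/2$. The earlier units move by $O(1)$ in total. By (1), the lead is now at least $c\ell-O(\log\ell)-K$.

Thus any prescribed lead can be obtained together with positive depth for $\rho$. The probability of doing so is bounded below, and the increase in $S$ is bounded above, independently of $\mu_0$. Restart time and the counters at this point. The constants in Step 3 will not depend on $\ell$.

*Step 3: the margin falls.* Let $q_z$ be as in Fact 3, and put $q=\min_{z\in Z_a}q_z$. Using an independent coin, declare a reversal on input $z$ to be a *visit* with probability $q/q_z$. Conditional on the past and on a visit, the input has exactly the distribution $P(z)/P(Z_a)$. While all margins are positive, the probability of a visit lies between $ce^{-m}$ and $e^{-m}$.

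Divide the terms before time $t$ into three groups. The regular terms for $a$ sum to $-Y_ta$. The tail terms on visits have total length $G_t$. All other terms have total length $H_t$.

A term in the last group is regular for another decision, follows a departure at another decision, or belongs to a rejected reversal. Since $1-q\le ne^{-m-d}$, we obtain
$$E\{H_{t+1}-H_t\mid\mathcal F_t\}\le Ce^{-m_t-d_t}.\tag{6}$$

Put $c_2=c_1\alpha\gamma/4$. For constants $M_1$ and $B_2$ to be chosen, let $\tau$ be the first time at which
$$m_t\le M_1,\qquad\text{or}\qquad H_t>1,\qquad\text{or}\qquad d_t<d_0+c_2U_t-B_2.\tag{7}$$
We will take $d_0\ge B_2$, so that $\mu=m$ before $\tau$.

Let $V_0,V_1,\dots$ be the tail weights at the starts of successive visits, continued artificially from time $\tau$. By Fact 1, the next visit or $\tau$ almost surely arrives. This sequence is a run for the tail task, with perturbation bound $\beta+C$, and $\rho$ has depth at least $-C$ at $V_0$. For $t\le\tau$, the actual tail weights are within $C$ of $V_{k(t)}$, where $k(t)$ counts the visits before $t$.

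Apply Lemma 4(ii) to this run, with depth $M_1$. With probability at least some $\delta_0>0$, all but $T_0$ of the $V_k$ give depth $M_1$ or more to a map at least as good as $\rho$. Call those indices *good*.

If $t<\tau$ and $k(t)$ is good, then $D_a(W_t)\le-\gamma+Ce^{-M_1}$. For large $M_1$, Facts 1 and 3 therefore give
$$E\{Y_{t+1}-Y_t\mid\mathcal F_t\}\ge\tfrac34\alpha\gamma e^{-m_t},\qquad E\{G_{t+1}-G_t\mid\mathcal F_t\}\le Ce^{-M_1}e^{-m_t}.$$
At the other times before $\tau$, both conditional means are $O(e^{-m_t})$.

Apply Fact 2, with a small $\varepsilon$, to the increments of $Y_t$, $G_t$, $N_t$ and $k(t)$, stopped at $\tau$. The times with $k(t)$ not good form at most $T_0$ intervals, each containing at most one visit. The estimate for $k(t)$ shows that these intervals contribute at most $CT_0(1+\varepsilon U_t+B)$ to $U_t$.

Choose $\varepsilon$ after $M_1$, $\delta_0$ and $T_0$. We obtain an event of probability at least $\delta_0/2$ on which at most $T_0$ indices are not good and, for all $t\le\tau$,
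$$Y_t\ge\tfrac12\alpha\gamma U_t-B_1,\qquad G_t\le Ce^{-M_1}U_t+B_1,\qquad S_t\le(n+2)U_t+B_1.\tag{8}$$
Here $C$ does not depend on $M_1$, and $B_1$ does not depend on $B_2$ or $d_0$.

For each decision $a'\ne a$ and each $t\le\tau$,
$$(a'-a)\cdot(W_t-W_0)\ge(|a|^2-a\cdot a')Y_t-CG_t-C.$$
Fix $M_1\ge M+C$ sufficiently large, and then fix $B_2$ sufficiently large. By (1) and (8), the third alternative in (7) cannot occur on our event.

For the second alternative, (6) and (7) give
$$E\{H_\tau\}\le Ce^{B_2-d_0}\,E\sum_{t<\tau}e^{-c_2U_t}(U_{t+1}-U_t)\le C'e^{B_2-d_0}.$$
The last bound holds because the increments of $U$ are at most 1. Choose $\ell$ in Step 2 so that $d_0\ge B_2$ and the right side is at most $\delta_0/4$. By Markov's inequality, the second alternative has probability at most $\delta_0/4$.

Finally, $m_t=m_0-|a|^2Y_t+O(1)$ for $t\le\tau$. Since $S_t\to\infty$, (8) forces $\tau$ to be finite. Thus, with probability at least $\delta_0/4$, our event occurs and the process stops with $M_1-C\le m_\tau\le M_1$. The first two conclusions follow from (8) and $|a|\ge1$, after including the bounded contribution of Step 2.

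*Step 4: the new map.* The margin has fallen by $\mu_0-O(1)$. Fact 1 and (8) give $U_\tau\ge c\mu_0-O(1)$. The lower bound on the lead then shows that all margins of $\pi$ other than $m$ are arbitrarily large at $\tau$, provided $\mu_0$ is large enough.

One of the indices $k(\tau),\dots,k(\tau)+T_0$ is good. Hence some realizable tail map $\rho'$, at least as good as $\rho$, has depth at least $-C(T_0+1)$ at $W_\tau$.

Put $\pi'=\pi[\rho']$. Each decision of $\pi'$ is $-a$, a decision of $\rho'$, or a decision of $\pi$ other than $a$. Thus $\mu_{\pi'}(W_\tau)$ is bounded below by a constant.

To see that $\pi'$ is realizable, fix tail weights $u$ giving $\rho'$ depth at least 1. For a sufficiently large constant $\lambda$, the vector $W_\tau+\lambda(u-a)$ gives positive margins to decisions of the first two kinds. For large $\mu_0$, those of the third kind remain positive. ∎

*Proof of Lemma 4, given Lemma 3.* We use downward induction on $F(\pi)$ among realizable maps. Starting from depth at least $-K$, any fixed number of consecutive rehearsals has probability bounded below. Lemma 1 therefore lets us reach any prescribed depth in a bounded number of trials, with probability bounded below.

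Choose this depth so that Lemma 2 applies, and so that (4) keeps the depth above both $M$ and the threshold of Lemma 3 for $(K_0,M)$. With conditional probability at least $3/4$, (4) holds until the first $K_0$-threat.

If there is no threat, (i)–(iii) follow from (4). If there is one, apply Lemma 3 at that time, and then apply the induction hypothesis to the better map $\pi'$. Both succeed with conditional probability bounded below. For the best realizable map, Lemma 3 shows that no such threat can occur.

Only the initial rehearsals add exceptional times to (ii). Each induction step adds at most $1/\kappa+2(n+2)/\alpha$ to $\Gamma$, and there are at most $2^{n|Z|}$ steps. ∎

*Proof of Theorem 1.* At any time, Lemma 4 applies to the current greedy map. The event in (i) is unchanged by restarting the run, so its conditional probability given $\mathcal F_t$ is at least $\delta$ for every $t$. By Lévy's zero-one law it has probability 1. Fact 1 then gives
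$$\mu_{\pi^*}(W_t)\ge cS_t\ge c'\log t$$
for large $t$. In this proof, constants in asymptotic estimates may be random.

For each large integer $L$, apply Fact 4 at the first time the depth reaches $L$. The depth is then at most $L+C$. By the Borel–Cantelli lemma, for all large $L$ it stays below $L+C'$ until time $e^{L/2}$. Hence $\mu(W_t)=O(\log t)$. This proves (a). With Facts 1 and 2, it also gives $S_t\asymp U_t\asymp\log t$ and $|W_t|=O(\log t)$.

For (b), discard the finitely many trials before $\pi^*$ becomes permanently greedy. Let $U_t^i$ be the sum of $e^{-m_a(W_s)}$ over $s<t$ and over the decisions of $\pi^*$ at unit $i$. By Fact 2, the count in (b) lies between constant multiples of $U_t^i$, up to an error $o(\log t)$. Since $U_t^i\le CU_t$, only a lower bound on $U_t^i$ is needed.

One trial increases $|w^i|^2$ by at most $C|y_i-p_i|(1+|w^i\cdot x^i|)$. Fix an integer $L$. Irregular terms with $|w^i\cdot x^i|\le L$ contribute $O(L\log t)$ in total. Over all other terms, Fact 2 bounds the sum of $|y_i-p_i|$ by $CU_t^i+Ce^{-L}U_t+o(U_t)$. Using (a), we obtain
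$$c\log^2t\le|w_t^i|^2\le C\log t\,\big(U_t^i+e^{-L}\log t+o(\log t)\big)+O(L\log t).$$
Taking $L$ large proves (b).

For (c), fix a map $\pi$ and an integer $K$, and take $\delta,B$ from Lemma 3 with $M=1$. Distinct maps have a pair of opposite decisions. The last conclusion of that lemma therefore implies $\mu_\pi(W_\tau)\le B$.

Let $E_s$ be the event that $\mu_\pi(W_t)>B$ for all $t\ge s$. At any time $t\ge s$ when $\pi$ is $K$-threatened, $Pr\{E_s\mid\mathcal F_t\}\le1-\delta$. On $E_s$, these conditional probabilities tend to 1. Hence $\pi^*$ is $K$-threatened only finitely often.

Eventually, then, a first departure of cost less than $\gamma/2$ has $m_a>\mu+K$. By Fact 2, there are at most $Ce^{-K}U_t+o(U_t)$ such departures. Since $K$ is arbitrary, (c) follows. ∎

### A.3. Results for tasks with ties

We break the ties by a change of measure that affects only exploratory trials.

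*Proof of Theorem 2.* Choose a table $h(z,y)$ that has no ties. For small $\varepsilon>0$, the table $Q+\varepsilon h$ has no ties, and its gap is at least $c\varepsilon$. In this proof, $c$ and $C$ do not depend on $\varepsilon$.

Start at any stopping time, and let $\pi_t$ be the greedy map. Define a law $Pr'$ by multiplying the conditional distribution of $r$ on each trial by
$$1+\varepsilon\big[h(z,y)-h(z,\pi_t(z))\big]\frac{r-Q(z,y)}{\operatorname{Var}(r\mid z,y)}.$$
For small $\varepsilon$ this is a probability density bounded below by $1/2$. Under $Pr'$, the conditional mean of $r-b$ is
$$Q(z,y)+\varepsilon h(z,y)-\big[b+\varepsilon h(z,\pi_t(z))\big].$$
The bracket does not depend on $y$. Thus the weights form a run for $Q+\varepsilon h$, with $c_0/2$ in place of $c_0$.

Let $\delta_\varepsilon$ and $T_\varepsilon$ come from Lemma 4, applied to the greedy map. Put $s_L=CL/\varepsilon+T_\varepsilon$. Let $\tau$ be the first time at which $\mu\ge L$ or $S>s_L$. Since $\Gamma$ does not depend on $\varepsilon$, part (iii) gives
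$$Pr'\{\mu(W_\tau)\ge L\}\ge\delta_\varepsilon.$$

Let $\Lambda_t$ be the product of the densities before time $t$. The density equals 1 on nonexploratory trials, and it has conditional second moment at most $1+C\varepsilon^2$ on the others. Hence $\Lambda_t^2(1+C\varepsilon^2)^{-N_t}$ is a supermartingale under the original law. Since $N_\tau\le s_L+2$, the Cauchy–Schwarz inequality yields
$$Pr\{\mu(W_\tau)\ge L\}\ge\delta_\varepsilon^2(1+C\varepsilon^2)^{-s_L-2}\ge\delta_\varepsilon'e^{-C\varepsilon L}.$$

Now fix a large $t$ and put $L=2\log t$. An *attempt* runs until $\tau$. If depth $L$ has been reached, it continues until an exploratory trial occurs or $t$ consecutive nonexploratory trials have passed. In the latter case it *succeeds*.

Each attempt contains at most $s_L+3$ exploratory trials. By Fact 4, it succeeds with conditional probability at least $\frac12\delta_\varepsilon't^{-2C\varepsilon}$. The first $\lceil t^{3C\varepsilon}\rceil$ attempts therefore all fail with probability at most $\exp(-\frac12\delta_\varepsilon't^{C\varepsilon})$, which is summable in $t$.

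A successful attempt ends no earlier than time $t$. By the Borel–Cantelli lemma, $N_t=O(t^{3C\varepsilon}\log t)$ almost surely. Let $\varepsilon$ tend to zero along a sequence. ∎

## Appendix B

*Proof of Proposition 1.* Give one unit the three input vectors
$$x_\pm=(1,\tfrac35,\pm\tfrac45),\qquad x_0=(1,1,0).$$
They have equal length, so separation holds. Take $b=0$ and positive reinforcements without ties, such that output 1 is better on $x_\pm$ and worse on $x_0$. Let $\pi$ always output 1. Its costs are constant, at least $\gamma$ for $x_\pm$ and negative for $x_0$.

If $w_2$ denotes the second weight, then
$$m_{x_0}-\mu_\pi\ge m_{x_0}-\tfrac12(m_{x_+}+m_{x_-})=\tfrac25w_2.$$
While $w_2$ and $\mu_\pi$ exceed a sufficiently large constant, $\pi$ is not $K_0$-threatened, and Fact 3 gives $E\{\Delta w_2\mid\mathcal F_t\}\ge ce^{-\mu}$.

Start from $(0,\lambda,0)$ with $\lambda$ large. By Fact 2 and Lemma 2, with probability at least $1/2$ both quantities stay above that constant forever and $\mu_\pi\to\infty$.

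The three input vectors are linearly independent, so their firing probabilities can be varied separately. Lowering the one for $x_0$ increases expected reinforcement. Hence the limit is not a local maximum. ∎

*Proof of Proposition 2.* Let a unit with only a bias $w$ act twice per episode, and put $p=\sigma(w)$. Let $r\in\{0,1\}$ have four distinct success probabilities. They lie in $(0,1/4]$ when the two outputs agree and in $[3/4,1)$ when they differ. Episodic REINFORCE is
$$\Delta w=\alpha r\,(y(1)+y(2)-2p).$$

Let $J(w)=E\{r\mid w\}$. Its derivative with respect to $p$ is at least 1 at $p=0$ and at most $-1$ at $p=1$. Hence, for some $L\ge1$,
$$\operatorname{sign}(w)J'(w)\le-\tfrac12p(1-p)\qquad\text{when }|w|\ge L.$$

By Theorem 2 of Williams (1992), $E\{\Delta w\mid w\}=\alpha J'(w)$. Also,
$$|\Delta w|\le2\alpha,\qquad E\{(\Delta w)^2\mid w\}\le2\alpha^2p(1-p),\qquad \tfrac14\le p(1-p)\cosh w\le\tfrac12.$$
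For small $\alpha$, Taylor's theorem shows that the expected increment of $\cosh w$ is at most $-c\alpha$ when $|w|\ge L$, and at most $C$ otherwise. Thus
$$0\le E\{\cosh w_t\}\le\cosh w_0-c\alpha t+(C+c\alpha)\sum_{s<t}Pr\{|w_s|<L\}.$$
The last sum must grow linearly. Whenever $|w_s|<L$, the episode is exploratory with probability at least $\sigma(-L)$. ∎
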